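# What Approximate Posterior Matching Learns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Posterior Matching (APM) selects examples for Bayesian logistic regression by steering the distribution of the logit toward the capacity-achieving input of a power-constrained channel. Its existing analysis concerns a single query. We ask what APM learns in the long run, and how this depends on the power constraint. For growing pools sampled from a convex body, we prove that APM is consistent, and for large pools we find its limit law in closed form. The decision boundary is learned at rate $n^{-1/2}$, with a D-optimal covariance that does not depend on the power. The norm of the weights is learned at rate $n^{-1/6}$ under the power rule used in practice, and at rate $n^{-1/4}$ under the rule derived from theory. In both cases APM collects a vanishing fraction of the available information gain. Enlarging the unlabeled pool slows the learning of the norm, up to a critical size of $n^{4/3}$ for the practical rule. Loosening the power constraint gives any exponent short of $1/2$ for the norm, at no first-order cost for the boundary.

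## 1 Introduction

Canal, Bloch and Rozell (2021) model active learning as communication with feedback. In logistic regression the weight vector $\theta$ is the message, the logit $L=\theta^Tx$ is the channel input, and the label is the channel output. Under the constraint $\mathbb E[L^2]\le P$, they show that the capacity-achieving input $B_{\sqrt P}$ is uniform on $\{\pm\sqrt P\}$. No example induces this input. Their method, *Approximate Posterior Matching* (APM), selects the example whose induced input is closest to it in 2-Wasserstein distance.

The resulting objective has two terms, one favoring examples near the estimated boundary and one favoring examples with an uncertain logit. The power $P$ balances them. No physical budget prescribes $P$, so Canal et al. recompute it from the posterior after each label and recommend making it as tight as possible. This closes a loop: the posterior sets the power, the power sets the amount of exploration, and exploration shapes the next posterior. Their guarantee bounds the information lost in one step and does not describe this loop. We therefore ask: *what does APM learn as labels accumulate, and what does the power constraint control?*

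Our main contribution is a limit theorem that answers both questions. Suppose that the power scales as the $\gamma$-th power of the largest posterior variance, and that the pool is large. Then the direction of $\theta$ is learned at rate $n^{-1/2}$, with a limit law independent of $\gamma$. The norm of $\theta$, which sets the predicted probabilities, is learned at rate
$$n^{-1/(4+2\gamma)}.$$
The two rules of Canal et al. have $\gamma=1$ and $\gamma=0$. The theorem holds for every $\theta\neq0$, without forced exploration or a compact parameter set. It covers the exact Wasserstein rule as well as its variational implementation. We also determine the effect of the pool size and the information gained per label.

### 1.1 Related Work

Exact posterior matching has a developed convergence theory (Shayevitz and Feder, 2011; Mesa et al., 2019). That theory relies on the input having the target distribution at every step, which fails for APM. To our knowledge, no consistency result or convergence rate has been published for APM.

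The closest results come from sequential design. Paninski (2005) gives asymptotics for information maximization. Freise, Gaffke and Schwabe (2021) prove consistency and asymptotic normality for an adaptive version of the algorithm of Wynn (1970) in generalized linear models with a compact parameter set. In these works the normalized information matrix has a nonsingular limit, whereas for APM the limit is singular. Pronzato (2000) studies a rule of similar form to APM in linear regression. It adds a weighted prediction variance to an estimated objective, and he gives conditions on the weights that ensure consistency. In APM the weight is generated by the posterior itself, and we find the exact rate at which the design degenerates.

It is well known that sampling near a root reveals little about the slope (Lai and Robbins, 1981). Mussmann and Liang (2018) note that uncertainty sampling converges slowly along $\theta$. They analyze a two-stage variant in which a fixed proportion of random queries removes the degeneracy. In dynamic pricing, a sublinear growth of information is imposed deliberately (Keskin and Zeevi, 2014). Bickford Smith et al. (2023) observe that large pools can harm information maximization by offering irrelevant inputs, a different mechanism from the one found here.

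Our proofs borrow the mixture martingale (Robbins, 1970), the log-determinant bound of Lai and Wei (1982), the self-concordance of the logistic loss (Bach, 2010), and the determinant argument for Wynn's algorithm.

## 2 APM as a Closed-Loop System

Fix $d\ge2$ and $\theta\in\mathbb R^d\setminus\{0\}$, and write
$$r=\|\theta\|,\qquad u=\theta/r,\qquad \Pi=I-uu^T.$$
Given the pool and all earlier labels, the label $y_n\in\{\pm1\}$ of example $x_n$ equals $1$ with probability $f(\theta^Tx_n)$, where $f(\ell)=1/(1+e^{-\ell})$. All convergence statements refer to this fixed $\theta$.

The learner uses the prior $\mathcal N(0,\lambda^{-1}I)$. After $n$ labels its posterior density is proportional to $e^{-J_n}$, where
$$J_n(w)=\frac\lambda2\|w\|^2+\sum_{i\le n}\ln\bigl(1+e^{-y_iw^Tx_i}\bigr).\tag{1}$$
Its estimate is $\widehat\theta_n=\arg\min J_n$. We write $H_n(w)=\nabla^2J_n(w)=\lambda I+\sum_{i\le n}f'(w^Tx_i)x_ix_i^T$.

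Let $\mathcal X$ be a compact convex set with the origin in its interior, and suppose that $\|x\|\le B$ on $\mathcal X$. Unlabeled examples $X_1,X_2,\dots$ are drawn independently from a density on $\mathcal X$ that is bounded above and away from zero. After $n$ labels, the available pool is
$$\mathcal U_n=\{X_1,\dots,X_{N_n}\}\setminus\{x_1,\dots,x_n\},\qquad N_n=\lceil(n+1)^\beta\rceil,\quad\beta>1.$$

### 2.1 Selection Rule

Let $(\mu_n,\Sigma_n)$ be the exact or approximate posterior mean and covariance, and put $\sigma_n(x)^2=x^T\Sigma_nx$. Canal et al. (2021, Proposition 3.2) show that
$$W_2^2(p_L,B_{\sqrt P})=\mathbb E[L^2]-2\sqrt P\,\mathbb E|L-\operatorname{med}L|+P.$$
Hence APM with power $P_n$ selects an example $x_{n+1}\in\mathcal U_n$ maximizing
$$G_n(x)=2\sqrt{P_n}\,\kappa_n(x)\sigma_n(x)-\sigma_n(x)^2-(\mu_n^Tx)^2,\tag{2}$$
where $\kappa_n(x)=\mathbb E|L-\operatorname{med}L|/\sigma_n(x)$. Ties may be broken by any measurable rule.

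*Exact APM* computes (2) from the true posterior. *APM-LR* uses a Gaussian approximation, so that $\kappa_n\equiv\sqrt{2/\pi}$. We allow three *summaries* $(\mu_n,\Sigma_n)$ for APM-LR:

- the exact posterior moments;
- the Laplace approximation $(\widehat\theta_n,H_n(\widehat\theta_n)^{-1})$;
- the variational approximation of Jaakkola and Jordan (2000), which Canal et al. use.

With $g(\xi)=\tanh(\xi/2)/(2\xi)$, the last of these is the solution of
$$\Sigma_n^{-1}=\lambda I+\sum_{i\le n}g(\xi_i)x_ix_i^T,\qquad\mu_n=\tfrac12\Sigma_n\sum_{i\le n}y_ix_i,\qquad\xi_i^2=x_i^T(\mu_n\mu_n^T+\Sigma_n)x_i.\tag{3}$$
Below, "APM" means any of these four algorithms.

### 2.2 Power Rules

Let $\lambda_1$ denote the largest eigenvalue.

**Definition 2.1.** A rule $P_n=P(\mu_n,\Sigma_n)$ has *order* $\gamma\in(-1,1]$ and *coefficient* $p>0$ if
$$P(\mu,\Sigma)\ge B^2\lambda_1(\Sigma)\ \text{ always},\qquad \frac{P(\mu,\Sigma)}{\lambda_1(\Sigma)^\gamma}\to p\ \text{ as }(\mu,\Sigma)\to(\theta,0).\tag{4}$$

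Canal et al. derive the rule $B^2\lambda_1(\mu\mu^T+\Sigma)$, which bounds the power of every example. It has $\gamma=0$ and $p=B^2r^2$. Their algorithm and experiments use $B^2\lambda_1(\Sigma)$, which has $\gamma=1$ and $p=B^2$. Every order is realized by the rule $B^2\max\{\lambda_1(\Sigma),\lambda_1(\Sigma)^\gamma\}$.

We assume (4) throughout, and set
$$\alpha=\frac1{2+\gamma}\in\Bigl[\frac13,1\Bigr),\qquad\beta_c=\frac{3-\alpha}2.\tag{5}$$

## 3 Asymptotics of APM in Logistic Regression

Our first result gives consistency and the order of the posterior variance along $\theta$. In this section, statements about $\Sigma_n$ hold both for the covariance used by the algorithm and for the exact posterior covariance of the data it collects. All proofs are in Appendix A.

**Theorem 3.1 (Consistency and Pool Size).** *For every $\beta>1$, almost surely $\widehat\theta_n\to\theta$ and*
$$u^T\Sigma_nu=n^{-\max\{\alpha,\,3-2\beta\}+o(1)}.$$
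*If $\beta<\beta_c$, then almost surely $u^T\Sigma_nu\asymp N_n^2/n^3$ and $\operatorname{tr}(\Pi\Sigma_n\Pi)\asymp1/n$.*

The exponents have an informal explanation. Let $a$ be the posterior variance along $u$. An example at distance $s$ from the boundary has $\sigma_n^2\approx C/n+as^2$. In (2), a small step away from the boundary therefore gains about $\sqrt{nP_n}\,as^2$ and costs $r^2s^2$. Since $P_n\asymp a^\gamma$, APM takes this step only while $a^{2+\gamma}\gtrsim1/n$, which holds $a$ near $n^{-\alpha}$.

A small pool overrides this mechanism. It runs out of examples closer than $n/N_n$ to the boundary, and so forces information of order $n(n/N_n)^2$ along $u$.

### 3.1 Closed-form Limits

Above the critical pool size we can identify the full limit. Let $K=\mathcal X\cap u^\perp$ be the true decision boundary within $\mathcal X$. Let $M_*$ be the unique maximizer of the determinant over $\operatorname{conv}\{zz^T:z\in K\}$, with matrices regarded as operators on $u^\perp$. This is the moment matrix of a D-optimal design on $K$.

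**Theorem 3.2 (Limit Law of APM).** *Suppose that $\beta>\beta_c$, or that queries are unrestricted ($\mathcal U_n=\mathcal X$). Define*
$$v=\Bigl(\frac{2\pi(d-1+\alpha)\,r^4}{p}\Bigr)^{\alpha}.$$
*Then*
$$\Bigl(\sqrt n\Bigl(\frac{\widehat\theta_n}{\|\widehat\theta_n\|}-u\Bigr),\ n^{\alpha/2}\bigl(\|\widehat\theta_n\|-r\bigr)\Bigr)\ \Rightarrow\ \mathcal N\Bigl(0,\frac4{r^2}M_*^{-1}\Bigr)\otimes\mathcal N(0,v),$$
*where the first factor is supported on $u^\perp$. Moreover, with $D_n=\sqrt n\,\Pi+n^{\alpha/2}uu^T$, almost surely*
$$D_n\Sigma_nD_n\to4M_*^{-1}\Pi+v\,uu^T,\qquad n^{(1-\alpha)/2}\,|u^Tx_n|\to2\sqrt{\alpha/v}.$$

The selected examples thus lie at an asymptotically deterministic distance from the boundary. The shape of $\mathcal X$ enters the limit only through $M_*$, and the power rule enters only through $\alpha$ and $v$.

APM was designed as a substitute for information maximization, and Theorem 3.2 lets us compare the two. Let $I_n(x)$ be the mutual information, in nats, between the weights and the label of $x$ under the exact posterior. Let $\widetilde C_n=\max_{x\in\mathcal U_n}I_n(x)$.

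**Corollary 3.2.1.** *Under the hypotheses of Theorem 3.2, almost surely*
$$nI_n(x_{n+1})\to\frac{d-1+\alpha}2,\qquad n^\alpha\widetilde C_n\to\frac v2\max_{x\in\mathcal X}f'(\theta^Tx)(u^Tx)^2.$$
*In particular, $I_n(x_{n+1})/\widetilde C_n\asymp n^{-(1-\alpha)}\to0$.*

This is compatible with Theorem 3.1 of Canal et al. That result bounds $\widetilde C_n-I_n(x)$ by a multiple of the Wasserstein distance, provided that $P_n$ bounds the power of every example. In that case the distance does not tend to zero here.

## 4 Implications for Active Learning

Table 1 specializes the results to the two published power rules.

| | $P_n=B^2\lambda_1(\Sigma_n)$ | $P_n=B^2\lambda_1(\mu_n\mu_n^T+\Sigma_n)$ |
|---|---|---|
| Critical pool size | $n^{4/3}$ | $n^{5/4}$ |
| Error in direction | $n^{-1/2}$ | $n^{-1/2}$ |
| Error in norm | $n^{-1/6}$ | $n^{-1/4}$ |
| Limit variance $v$ | $\bigl(2\pi(d-\frac23)r^4/B^2\bigr)^{1/3}$ | $(r/B)\sqrt{\pi(2d-1)}$ |
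| Distance of $x_n$ from boundary | $n^{-1/3}$ | $n^{-1/4}$ |
| Share of available information | $n^{-2/3}$ | $n^{-1/2}$ |

*Table 1: Behavior of APM above the critical pool size.*

**Accuracy and Calibration.** Classification accuracy depends only on the direction of $\widehat\theta_n$, so experiments that measure accuracy cannot detect the slow rate. Predicted probabilities are affected. By Theorem 3.2 and the delta method, $f(\widehat\theta_n^Tx)-f(\theta^Tx)$ has exact order $n^{-\alpha/2}$ at every fixed $x$ off the boundary. Random sampling achieves $n^{-1/2}$.

**Optimality at the Boundary.** Some loss in the norm is unavoidable for any policy that is optimal for the boundary.

**Proposition 4.1.** *For any $n$ labeled examples of norm at most $B$, the exact posterior covariance satisfies*
$$\frac{(d-1)^2}{\operatorname{tr}(\Pi\Sigma_n\Pi)}+\frac1{u^T\Sigma_nu}\le d\lambda+\frac{nB^2}4.$$
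*Hence every policy has $\liminf n\operatorname{tr}(\Pi\Sigma_n\Pi)\ge4(d-1)^2/B^2$, and convergence to this value forces $n\,u^T\Sigma_nu\to\infty$. If $\mathcal X$ is the ball of radius $B$, then under the hypotheses of Theorem 3.2 APM converges to this value almost surely.*

**Choosing the Power.** In the limit, a tight power constraint brings no first-order benefit. As $\gamma$ decreases toward $-1$, the error exponent $\alpha/2$ of the norm increases toward $1/2$, while the limit law of the direction stays the same. On the ball, Proposition 4.1 shows that no policy combines the parametric rate for the norm with the optimal constant for the boundary. Changing only the power rule therefore reaches every exponent from $1/6$ up to this excluded endpoint.

## 5 Conclusion

On large pools, APM converges to a D-optimal design on the decision boundary and explores away from the boundary at a vanishing distance. The power constraint fixes that distance, and with it the rate at which probabilities are learned. Our results are asymptotic, and they assume a fixed dimension, a well-specified model and a growing pool. At the critical pool size we determine only the exponent. The best power rule for a small labeling budget remains an open question.

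## A Proofs of Analytical Results

### A.1 Notation and Standard Facts

Positive constants $c,C$ may change from line to line. They may depend on the model and the sample path, but not on $n$ or $x$. Inequalities hold almost surely for all large $n$. We write $\|x\|_A^2=x^TAx$. For positive definite matrices, $A_n\sim A_n'$ means $(1-o(1))A_n'\preceq A_n\preceq(1+o(1))A_n'$.

Define
$$V_n=H_n(0)=\lambda I+\tfrac14\sum_{i\le n}x_ix_i^T,\qquad q_n=u^TV_nu,\qquad\omega_n=\|x_{n+1}\|_{V_n^{-1}},\qquad\delta_n=n^{1-\beta}.$$
Let $m_n\le m_n'$ be the two smallest eigenvalues of $V_n$. Write $x_{n+1}=z_n+s_nu$ with $z_n\perp u$, so that $q_{n+1}=q_n+s_n^2/4$. Note that $\alpha\gamma=1-2\alpha$.

Since $f'\le1/4$ and $|(\ln f')'|\le1$,
$$e^{-B\|w-w'\|}H_n(w')\preceq H_n(w)\preceq V_n.\tag{6}$$
Since $\det V_{n+1}=(1+\omega_n^2/4)\det V_n$ and $\omega_n$ is bounded,
$$\sum_{i=j}^{n-1}\omega_i^2\le C\ln\frac{\det V_n}{\det V_j}\le C\ln n.\tag{7}$$

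We use the following published facts.

**(F1)** If a random vector has density proportional to $e^{-J}$, with $J$ smooth and $\lambda I\preceq\nabla^2J\preceq \Lambda I$ for some finite $\Lambda$, then its covariance lies between $(\mathbb E\nabla^2J)^{-1}$ and $\mathbb E[(\nabla^2J)^{-1}]$. These are the Cramér–Rao and Brascamp–Lieb (1976) inequalities.

**(F2)** Linear images of log-concave distributions are log-concave. A real log-concave variable with standard deviation $\sigma$ has density at most $1/\sigma$ and third absolute central moment $O(\sigma^3)$ (Lovász and Vempala, 2007, Section 5). The density bound gives $\mathbb E|L-\operatorname{med}L|\ge\sigma/4$. Hence $\frac14\le\kappa_n\le1$ for all four algorithms.

**(F3)** For an i.i.d. sample from $\nu$ and a class $\mathcal A$ of finite VC dimension, almost surely for all large $N$ and all $A\in\mathcal A$,
$$\tfrac12N\nu(A)-C\ln N\le\#\{j\le N:X_j\in A\}\le2N\nu(A)+C\ln N.$$
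This follows from the relative deviation bounds (Boucheron et al., 2005, Theorem 5.1) and the Borel–Cantelli lemma.

**(F4)** The D-optimal matrix satisfies $\max_{z\in K}z^TM_*^{-1}z=d-1$ (Kiefer and Wolfowitz, 1960).

### A.2 Supporting Lemmas

**Lemma A.1.** *For any data, each of the three summaries satisfies $\Sigma_n\preceq\lambda^{-1}I$ and*
$$J_n(\mu_n)\le\min J_n+C\ln n,\qquad V_n^{-1}\preceq\Sigma_n\preceq\bigl(1+C\sqrt{\lambda_1(\Sigma_n)}\bigr)H_n(\mu_n)^{-1}.$$

*Proof.* The Laplace case is immediate.

For the exact moments, let $\vartheta$ follow the posterior. Jensen's inequality, convexity and integration by parts give
$$J_n(\mu_n)-J_n(\widehat\theta_n)\le\mathbb E[\nabla J_n(\vartheta)^T(\vartheta-\widehat\theta_n)]=d.$$
By (F1) and (6), we have $V_n^{-1}\preceq\Sigma_n\preceq\lambda^{-1}I$ and $\Sigma_n\preceq\mathbb E[e^{B\|\vartheta-\mu_n\|}]H_n(\mu_n)^{-1}$. The covariance bound $\lambda^{-1}I$ also holds for every exponential tilt of the posterior. Thus $\mathbb Ee^{w^T(\vartheta-\mu_n)}\le e^{\|w\|^2/(2\lambda)}$ for all $w$, and so $\mathbb Ee^{2B\|\vartheta-\mu_n\|}\le C$. Using $e^t\le1+te^t$ and Cauchy–Schwarz, we obtain $\mathbb Ee^{B\|\vartheta-\mu_n\|}\le1+C\sqrt{\lambda_1(\Sigma_n)}$.

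For the variational summary, take $\xi_i\ge0$. Since $g(\xi)$ is the average of $f'$ over $[0,\xi]$, we have $f'(\xi_i)\le g(\xi_i)\le1/4$. Also $0\le\xi_i-|\mu_n^Tx_i|\le B\sqrt{\lambda_1(\Sigma_n)}$. The matrix bounds now follow from (3) and $|(\ln f')'|\le1$.

To bound $J_n(\mu_n)$, let $\psi(t)=\ln(2\cosh(\sqrt t/2))$, so that $\psi'(t)=g(\sqrt t)/2\in(0,\frac18]$. For $S\succ0$, define
$$\Phi(w,S)=\frac\lambda2\bigl(\|w\|^2+\operatorname{tr}S^2\bigr)-\ln\det S+\sum_{i\le n}\Bigl[\psi\bigl((w^Tx_i)^2+\|Sx_i\|^2\bigr)-\frac{y_iw^Tx_i}2\Bigr].$$
Each $\psi$ term is an increasing convex function of a seminorm of $(w,S)$. Thus $\Phi$ is strictly convex, and it is coercive. Equations (3) say that $(\mu_n,\Sigma_n^{1/2})$ is a stationary point, so it is the unique minimizer. Since $\ln(1+e^{-y\ell})=\psi(\ell^2)-y\ell/2$,
$$J_n(\mu_n)+\tfrac d2\ln\lambda\le\Phi(\mu_n,\Sigma_n^{1/2})\le\Phi(\widehat\theta_n,V_n^{-1/2})\le J_n(\widehat\theta_n)+\tfrac d2+\tfrac12\ln\det V_n.\qquad\square$$

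**Lemma A.2.** *Under any selection policy, the following hold for all three summaries.*

*(a) $\|\mu_n\|^2\le C\ln n$ and $\Sigma_n\preceq n^{o(1)}V_n^{-1}$.*

*(b) If $m_n\ge cn^\epsilon$ for some $\epsilon>0$, then $\mu_n\to\theta$, $\|\mu_n-\theta\|_{V_n}^2\le C\ln n$ and $\Sigma_n\preceq CV_n^{-1}$.*

*(c) If also $s_n\to0$, then $H_n(w_n)\sim V_n$ whenever $w_n\to\theta$. Moreover, $\Sigma_n\sim V_n^{-1}$, and $\kappa_n(x)\to\sqrt{2/\pi}$ uniformly in $x\ne0$.*

*Proof.* The mixture of likelihood ratios $Z_n=\int e^{J_n(\theta)-J_n(w)}dw$ is a nonnegative martingale, so it is almost surely bounded. Expanding $J_n$ at its minimizer and using $H_n\preceq V_n$ gives
$$Z_n\ge(2\pi)^{d/2}(\det V_n)^{-1/2}e^{J_n(\theta)-\min J_n}.$$
Thus $J_n(\theta)$, like $J_n(\mu_n)$, is within $C\ln n$ of the minimum. If $H_n\succeq A$ on the segment from $\theta$ to $\mu_n$, then
$$\tfrac18\|\mu_n-\theta\|_A^2\le\tfrac12J_n(\mu_n)+\tfrac12J_n(\theta)-J_n\bigl(\tfrac{\mu_n+\theta}2\bigr)\le C\ln n.$$
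Taking $A=\lambda I$ gives $\|\mu_n\|^2\le C\ln n$. By (6) we may also take $A=e^{-B\max\{r,\|\mu_n\|\}}V_n$. Together with Lemma A.1, this gives
$$\|\mu_n-\theta\|_{V_n}^2\le Ce^{B\|\mu_n\|}\ln n,\qquad\Sigma_n\preceq Ce^{B\|\mu_n\|}V_n^{-1}.$$
The exponential factor is $n^{o(1)}$, which proves (a). Under the hypothesis of (b) it follows that $\mu_n\to\theta$. The factor is then bounded, which proves (b). The Laplace case shows that $\widehat\theta_n\to\theta$.

For (c), the limits $f'(\theta^Tx_i)\to1/4$ and $m_n\to\infty$ give $H_n(\theta)\sim V_n$. The two matrix claims follow from (6) and Lemma A.1.

It remains to treat $\kappa_n$ for exact APM. The nonnegative convex functions $\phi_n(w)=J_n(\widehat\theta_n+V_n^{-1/2}w)-J_n(\widehat\theta_n)$ converge locally uniformly to $\|w\|^2/2$. By convexity, $\phi_n(w)\ge\|w\|/4$ for $\|w\|\ge1$. By dominated convergence, the posterior density of $V_n^{1/2}(\vartheta-\widehat\theta_n)$ converges to the standard normal density in $L^1((1+\|w\|^2)dw)$. Uniformly over directions, its one-dimensional marginals $Z$ therefore satisfy $\operatorname{Var}Z\to1$ and $\min_t\mathbb E|Z-t|\to\sqrt{2/\pi}$. The ratio defining $\kappa_n$ is affine invariant, so the claim follows. $\square$

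Let $\mathcal A$ be the class of intersections of a Euclidean ball with at most four halfspaces. It has finite VC dimension.

**Lemma A.3.** *There are $c_0,C_0>0$ such that, for all large $n$ and all $A\in\mathcal A$:*

*(a) if $A\subseteq\mathcal X$ and $\operatorname{vol}A\ge C_0\delta_n$, then $A$ meets $\mathcal U_n$;*

*(b) if $\operatorname{vol}A\le c_0\delta_n$, then $A$ contains at most $n/4$ of $x_1,\dots,x_n$.*

*Proof.* We have $N_n\delta_n\asymp n$. By (F3) and the density bounds, $A$ contains more than $n$ of $X_1,\dots,X_{N_n}$ in case (a), and at most $n/4$ of them in case (b). $\square$

Part (b) will be used only when $\beta\le\beta_c$. Part (a) is trivial when $\mathcal U_n=\mathcal X$, so the proofs for $\beta>\beta_c$ also cover unrestricted queries.

**Lemma A.4.** *Fix $t_0\in(0,B/4]$ such that $\mathcal X$ contains the centered ball of radius $t_0$. There is $C_1$ such that, for $C_1\delta_n\le t\le t_0$, APM satisfies*
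$$(\mu_n^Tx_{n+1})^2+c\sqrt{P_n}\Bigl(\frac t{\sqrt{m_n}}+\frac1{\sqrt{m_n'}}\Bigr)\le2\sqrt{P_n}\,\sigma_n(x_{n+1})+\|\mu_n\|^2t^2.\tag{8}$$

*Proof.* Write $\mu_n=\|\mu_n\|w$ with $\|w\|=1$. The set $S=\{x:\|x\|\le t_0,\ |w^Tx|\le t\}$ has volume at least $ct$. Let $x^*$ maximize $\sigma_n$ on $S$. Since $S$ contains a ball of radius $t$ and a $(d-1)$-dimensional disc of radius $t_0$, the bound $\Sigma_n\succeq V_n^{-1}$ and the Courant–Fischer theorem give
$$\sigma_n(x^*)\ge\max\{t/\sqrt{m_n},\ t_0/\sqrt{m_n'}\}.$$

The set $\{x\in S:x^T\Sigma_nx^*\ge\frac12\sigma_n(x^*)^2\}$ belongs to $\mathcal A$ and contains $\frac34x^*+\frac14S$. For large $C_1$, it therefore contains some $x'\in\mathcal U_n$. By Cauchy–Schwarz and (4),
$$\tfrac12\sigma_n(x^*)\le\sigma_n(x')\le t_0\sqrt{\lambda_1(\Sigma_n)}\le\tfrac14\sqrt{P_n}.$$
Since $\frac14\le\kappa_n\le1$, we conclude that
$$\tfrac14\sqrt{P_n}\,\sigma_n(x')-\|\mu_n\|^2t^2\le G_n(x')\le G_n(x_{n+1})\le2\sqrt{P_n}\,\sigma_n(x_{n+1})-(\mu_n^Tx_{n+1})^2.\qquad\square$$

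### A.3 Proof of Theorem 3.1

**Step 1: consistency.** Fix $0<\epsilon<\min\{\frac15,\frac{\beta-1}2\}$, and suppose that $m_{2n}\le n^\epsilon$. For $n\le i<2n$ we have $P_i\ge B^2/m_i\ge B^2n^{-\epsilon}$. Taking $t=n^{-2\epsilon}$ in (8) and using Lemma A.2(a) gives
$$\sigma_i(x_{i+1})\ge cn^{-5\epsilon/2}-Cn^{-7\epsilon/2}\ln n.$$
By Lemma A.2(a) again, $\sum_{i=n}^{2n-1}\omega_i^2\ge n^{1-5\epsilon-o(1)}$. This contradicts (7) for large $n$, so $m_n\ge cn^\epsilon$.

Lemma A.2(b) now gives $\widehat\theta_n,\mu_n\to\theta$ and $\Sigma_n\asymp V_n^{-1}$. By (4), $P_n\asymp m_n^{-\gamma}$. Inequality (8) then yields
$$\omega_n\ge c\Bigl(\frac t{\sqrt{m_n}}+\frac1{\sqrt{m_n'}}\Bigr)-Ct^2m_n^{\gamma/2}\qquad(C_1\delta_n\le t\le t_0).\tag{9}$$
Taking $t=C_1\delta_n$ in (8) and using $|(\mu_n-\theta)^Tx_{n+1}|\le C\omega_n\sqrt{\ln n}$ also yields
$$s_n^2\le C\bigl(\delta_n^2+m_n^{-\gamma/2}\omega_n+\omega_n^2\ln n\bigr).\tag{10}$$
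Since $\omega_n\le Bm_n^{-1/2}$ and $\gamma>-1$, we get $s_n\to0$. Thus Lemma A.2(c) applies from here on.

**Step 2: lower bound on the information.** Let $k=\max\{\alpha,3-2\beta\}<1$. If $\beta\le\beta_c$, apply Lemma A.3(b) to the sets $\{\|x\|\le B,\ |w^Tx|\le c\delta_n\}$ for unit vectors $w$. This gives $m_n\ge cn\delta_n^2=cn^k$.

If $\beta>\beta_c$, then $\alpha(1+\gamma)/2=(1-\alpha)/2<\beta-1$. Choose $\epsilon'>0$ with $(\alpha+\epsilon')(1+\gamma)/2<\beta-1$. Whenever $m_n\le n^{\alpha+\epsilon'}$, the value $t=c_1m_n^{-(1+\gamma)/2}$ is admissible in (9). For a small constant $c_1$, it gives
$$\omega_n^2\ge c\,m_n^{-1/\alpha}\qquad\text{whenever }m_n\le n^{\alpha+\epsilon'}.\tag{11}$$
If $m_{2n}\le n^\alpha$, summing (11) over $[n,2n)$ and using (7) gives $nm_{2n}^{-1/\alpha}\le C\ln n$. In all cases, therefore, $m_n\ge n^{k-o(1)}$.

**Step 3: upper bound on the information.** Sum (10), and apply Cauchy–Schwarz and (7):
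$$q_n\le Cn^k+C\Bigl(\ln n\sum_{i<n}m_i^{-\gamma}\Bigr)^{1/2}.$$
If $\gamma\ge0$, the last term is at most $n^{(1-\gamma k)/2+o(1)}$. Here $(1-\gamma k)/2\le k$, with strict inequality when $k>\alpha$. If $\gamma<0$, then $m_i\le q_n$ bounds the last term by $C(n\ln n)^{1/2}q_n^{-\gamma/2}$, and hence $q_n\le Cn^k+C(n\ln n)^\alpha$.

Since $m_n\le q_n$, both quantities equal $n^{k+o(1)}$, and both are $\asymp n^k$ when $\beta<\beta_c$. The claims about $u^T\Sigma_nu$ follow from $1/q_n\le u^TV_n^{-1}u\le1/m_n$.

**Step 4: the direction when $\beta<\beta_c$.** Now $q_n\le Cn\delta_n^2$, so at least $n/2$ labeled examples satisfy $|u^Tx_i|\le C_2\delta_n$ for some constant $C_2$. For a unit vector $w\perp u$ and any $t\in\mathbb R$, the set
$$\{x:\|x\|\le B,\ |u^Tx|\le C_2\delta_n,\ |(w+tu)^Tx|\le c_2\}$$
has volume at most $Cc_2\delta_n$. For small $c_2$ it contains at most $n/4$ labeled examples. Hence $\min_t\|w+tu\|_{V_n}^2\ge cn$, uniformly in $w$. This minimum is the quadratic form of the inverse of the $u^\perp$ block of $V_n^{-1}$. Together with $V_n\preceq CnI$, this gives $\operatorname{tr}(\Pi\Sigma_n\Pi)\asymp1/n$. $\square$

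### A.4 Proof of Theorem 3.2

Let $A_n=D_n^{-1}V_nD_n^{-1}$ and $Q_n=q_n/n^\alpha$. We show that $A_n$ converges almost surely, and then apply a martingale central limit theorem.

**Step 1: compactness.** We know that $m_n=n^{\alpha+o(1)}$, so (11) holds for all large $n$. Taking $t=C_1\delta_n$ in (9), the subtracted term is
$$n^{(3-\alpha-2\beta)-1/2+o(1)}=o(n^{-1/2}).$$
Since $m_n'\le Cn$, we also obtain $\omega_n^2\ge c/m_n'$.

Put $E_n=(\det V_n)^{1/(d-1+\alpha)}$. From $\det V_n\ge m_n(m_n')^{d-1}$ we get $E_n\ge\min\{m_n^{1/\alpha},m_n'\}$. Hence $\omega_n^2\ge c/E_n$, and
$$E_{n+1}\ge E_n(1+c\omega_n^2)\ge E_n+c.$$
So $\det V_n\ge cn^{d-1+\alpha}$. All eigenvalues of $V_n$ are $O(n)$, so $m_n\ge cn^\alpha$ and $Q_n\ge c$.

Next, $\det V_{2n}\le Cn^{d-1}q_{2n}$, so (7) gives $\sum_{i=n}^{2n-1}\omega_i^2\le C\ln(CQ_{2n})$. For $n\le i<2n$, the bounds $cn^\alpha\le m_i\le q_{2n}$ and $|\gamma|\le1$ give $m_i^{-\gamma}\le Cn^{2\alpha-1}Q_{2n}$. Summing (10) over this range and applying Cauchy–Schwarz,
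$$Q_{2n}\le2^{-\alpha}Q_n+C+C\sqrt{Q_{2n}\ln(CQ_{2n})}.$$
The last two terms are sublinear in $Q_{2n}$, so $Q_{2n}\le\max\{Q_n,C\}$. Thus $Q_n$ is bounded along powers of two, and everywhere by monotonicity of $q_n$.

The diagonal blocks of $A_n$ are therefore bounded, and its determinant is bounded below. Consequently
$$cI\preceq A_n\preceq CI,\qquad P_n\asymp n^{2\alpha-1}.\tag{12}$$

**Step 2: the rescaled selection problem.** Write $x=z+n^{-(1-\alpha)/2}\tau u$ with $z\perp u$, and let $\tau_n=n^{(1-\alpha)/2}s_n$. Then $\|x\|_{V_n^{-1}}=n^{-1/2}\|z+\tau u\|_{A_n^{-1}}$. By (12) and Lemma A.2(b),
$$n^{1-\alpha}\bigl[\sigma_n(x)^2+((\mu_n-\theta)^Tx)^2\bigr]\le Cn^{-\alpha}(\ln n)(1+\tau^2).$$
With Lemma A.2(c), this gives, uniformly over $x\in\mathcal X$,
$$\frac{n^{1-\alpha}}{r^2}G_n(x)=F_n(z,\tau)+o(1)(1+\tau^2),\qquad F_n(z,\tau)=2T_n\|z+\tau u\|_{A_n^{-1}}-\tau^2,\tag{13}$$
where $T_n=r^{-2}n^{1/2-\alpha}\sqrt{2P_n/\pi}\asymp1$.

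The functions $F_n$ are uniformly Lipschitz on bounded sets. They vanish at the origin and satisfy $F_n\le C-\tau^2/2$ for $\|z\|\le B$. So their maximizers $(z^*,\tau^*)$ over $K\times\mathbb R$ are bounded.

Fix $\eta\in(0,1)$. By convexity, $\mathcal X$ contains the ball with center $(1-\eta)z^*$ and radius $\eta t_0$. The part of this ball with $|\tau-\tau^*|\le\eta$ has volume at least $c_\eta n^{-(1-\alpha)/2}$, which eventually exceeds $C_0\delta_n$. By Lemma A.3(a) it contains an available example, and at that example $F_n\ge F_n(z^*,\tau^*)-C\eta$.

Comparing this example with $x_{n+1}$ in (13) shows that $\tau_n$ is bounded. Since $\eta$ is arbitrary, it also shows that
$$F_n(z_n,\tau_n)\ge\max_{K\times\mathbb R}F_n-o(1).\tag{14}$$
Finally, $\operatorname{dist}(z_n,K)\to0$, because $\mathcal X$ is compact and $s_n\to0$.

**Step 3: the direction and the norm decouple.** Let $M_n$ be the $u^\perp$ block of $V_n$. Put $b_n=M_n^{-1}\Pi V_nu$, and let
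$$h_n=q_n-b_n^TM_nb_n=\det V_n/\det M_n$$
be the Schur complement. Then $h_n\asymp n^\alpha$ by (12), and
$$\|z+su\|_{V_n^{-1}}^2=z^TM_n^{-1}z+\frac{(s-b_n^Tz)^2}{h_n}.\tag{15}$$

The set $K\times\mathbb R$ is symmetric under $\tau\mapsto-\tau$. So (14) and $\operatorname{dist}(z_n,K)\to0$ give $F_n(z_n,-\tau_n)\le F_n(z_n,\tau_n)+o(1)$. The norms involved are bounded, so by (15),
$$\frac{4n\,s_nb_n^Tz_n}{h_n}=\|z_n-\tau_nu\|_{A_n^{-1}}^2-\|z_n+\tau_nu\|_{A_n^{-1}}^2\le o(1).$$
Thus $s_nb_n^Tz_n\le o(n^{\alpha-1})$. Applying the rank-one determinant formula to $V_n$ and $M_n$, and using $s_n^2=O(n^{\alpha-1})$,
$$h_{n+1}-h_n=\frac{(s_n-b_n^Tz_n)^2}{4+z_n^TM_n^{-1}z_n}\ge\frac{s_n^2}4-o(n^{\alpha-1})=q_{n+1}-q_n-o(n^{\alpha-1}).$$
Summing gives $0\le b_n^TM_nb_n=q_n-h_n\le o(n^\alpha)$. Since $M_n\preceq CnI$, the off-diagonal block $n^{-(1+\alpha)/2}M_nb_n$ of $A_n$ tends to zero.

Uniformly on bounded sets, we now have
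$$\frac{F_n(z,\tau)}{Q_n}=2R_n\sqrt{a+a'}-a'+o(1),\qquad a=nz^TM_n^{-1}z,\quad a'=\frac{\tau^2}{Q_n},\quad R_n=\frac{T_n}{Q_n}.$$
Let $\ell_n=\max_{z\in K}nz^TM_n^{-1}z$. Both $\ell_n$ and $R_n$ are bounded above and away from zero. For $R,\ell>0$, the function $2R\sqrt{a+a'}-a'$ has the unique maximizer $(\ell,(R^2-\ell)_+)$ on $[0,\ell]\times[0,\infty)$. Passing to convergent subsequences in (14) therefore shows that
$$nz_n^TM_n^{-1}z_n=\ell_n+o(1),\qquad\frac{\tau_n^2}{Q_n}=(R_n^2-\ell_n)_++o(1).\tag{16}$$

**Step 4: the design on the boundary.** The first relation in (16) says that $z_n$ is asymptotically a step of Wynn's algorithm on $K$. Since $M_*$ is a mixture of matrices $zz^T$ with $z\in K$, the AM–GM inequality gives
$$\frac{\ell_n}n\ge\operatorname{tr}(M_n^{-1}M_*)\ge(d-1)\Bigl(\frac{\det M_*}{\det M_n}\Bigr)^{1/(d-1)}.$$
Combining this with $\det M_{n+1}=(1+z_n^TM_n^{-1}z_n/4)\det M_n$ yields
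$$(\det M_{n+1})^{1/(d-1)}-(\det M_n)^{1/(d-1)}\ge\bigl(\tfrac14-o(1)\bigr)(\det M_*)^{1/(d-1)}.$$
So every limit point of $4M_n/n$ has determinant at least $\det M_*$. Every limit point also lies in $\operatorname{conv}\{zz^T:z\in K\}$, because $\operatorname{dist}(z_n,K)\to0$. Hence $4M_n/n\to M_*$, and (F4) gives $\ell_n\to4(d-1)$.

**Step 5: the information about the norm.** By Step 3 and Lemma A.2(c), $n^\alpha\Sigma_n=Q_n^{-1}uu^T+o(1)$. So (4) gives $P_n=(p+o(1))q_n^{-\gamma}$. Set
$$\chi_n=Q_n^{1/\alpha}=q_n^{1/\alpha}/n,\qquad\rho=\frac p{2\pi r^4}.$$
Then $R_n^2=4\rho/\chi_n+o(1)$. Since $q_{n+1}/q_n=1+\tau_n^2/(4nQ_n)$, the second relation in (16) gives
$$(n+1)\chi_{n+1}-n\chi_n=\alpha^{-1}\bigl(\rho-(d-1)\chi_n\bigr)_++o(1).$$
Equivalently,
$$\chi_{n+1}-\chi_n=\frac{\Psi(\chi_n)+o(1)}{n+1},\qquad\Psi(\chi)=\alpha^{-1}\bigl(\rho-(d-1)\chi\bigr)_+-\chi.$$
The function $\Psi$ is continuous and piecewise linear, with slopes at most $-1$. It vanishes at $\chi_*=\rho/(d-1+\alpha)$. For large $n$, therefore,
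$$(n+1)|\chi_{n+1}-\chi_*|\le n|\chi_n-\chi_*|+o(1),$$
and so $\chi_n\to\chi_*$. This means that $Q_n\to1/v$ and $R_n^2\to4(d-1+\alpha)$. With (16), we have proved that
$$A_n\to A_\infty=\tfrac14M_*\Pi+v^{-1}uu^T,\qquad\tau_n^2\to\frac{4\alpha}v,\qquad n\omega_n^2\to4(d-1+\alpha).\tag{17}$$
Since $\Sigma_n\sim V_n^{-1}$, the almost sure claims follow.

**Step 6: the limit law.** We have $-\nabla J_n(\theta)=\sum_{i\le n}\varepsilon_ix_i-\lambda\theta$, where $\varepsilon_i=\mathbf 1\{y_i=1\}-f(\theta^Tx_i)$. The vectors $D_n^{-1}\varepsilon_ix_i$ form a martingale difference array with norms at most $Bn^{-\alpha/2}$. Their conditional covariances sum to $D_n^{-1}(H_n(\theta)-\lambda I)D_n^{-1}$, which converges to the deterministic matrix $A_\infty$. Under these two conditions, the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives
$$-D_n^{-1}\nabla J_n(\theta)\Rightarrow\mathcal N(0,A_\infty).$$

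Also $-\nabla J_n(\theta)=\bar H_n(\widehat\theta_n-\theta)$, where $\bar H_n$ is the average of $H_n$ over the segment from $\theta$ to $\widehat\theta_n$. By Lemma A.2(c), $\bar H_n\sim V_n$. Hence
$$D_n(\widehat\theta_n-\theta)\Rightarrow\mathcal N(0,A_\infty^{-1}).$$
In particular $\Pi\widehat\theta_n=O_P(n^{-1/2})$, so
$$\|\widehat\theta_n\|=u^T\widehat\theta_n+O_P(1/n),\qquad\frac{\widehat\theta_n}{\|\widehat\theta_n\|}-u=\frac{\Pi\widehat\theta_n}{\|\widehat\theta_n\|}+O_P(1/n).$$
Slutsky's lemma completes the proof. $\square$

### A.5 Proof of Corollary 3.2.1

Let $L=\vartheta^Tx$ have mean $m$ and variance $\sigma^2$ under the exact posterior. Write $\mathrm{kl}$ for the divergence between Bernoulli distributions. Then
$$I_n(x)=\mathbb E\,\mathrm{kl}\bigl(f(L),f(m)\bigr)-\mathrm{kl}\bigl(\mathbb Ef(L),f(m)\bigr).$$
Since $f''$ is bounded,
$$\mathrm{kl}\bigl(f(\ell),f(m)\bigr)=\int_m^\ell(t-m)f'(t)\,dt=\tfrac12f'(m)(\ell-m)^2+O(|\ell-m|^3).$$
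Moreover, $\mathbb Ef(L)-f(m)=O(\sigma^2)$ and $m$ is bounded, so the subtracted divergence is $O(\sigma^4)$. By (F2) and Lemma A.2, uniformly on $\mathcal X$,
$$I_n(x)=\bigl(\tfrac12+o(1)\bigr)f'(\theta^Tx)\,\|x\|_{V_n^{-1}}^2.$$
The first limit follows from (17) and $f'(\theta^Tx_{n+1})\to1/4$. The second follows because $n^\alpha V_n^{-1}\to v\,uu^T$, and because $\mathcal U_n$ becomes dense in $\mathcal X$ by Lemma A.3(a). $\square$

### A.6 Proof of Proposition 4.1

Work in an orthonormal basis whose last vector is $u$. By Lemma A.1, $1/(\Sigma_n)_{jj}\le(\Sigma_n^{-1})_{jj}\le(V_n)_{jj}$. Summing over $j$ gives
$$\sum_j\frac1{(\Sigma_n)_{jj}}\le\operatorname{tr}V_n\le d\lambda+\frac{nB^2}4.$$
By Cauchy–Schwarz, the first $d-1$ terms sum to at least $(d-1)^2/\operatorname{tr}(\Pi\Sigma_n\Pi)$. This proves the inequality, and dividing it by $n$ gives both consequences.

On the ball, every matrix in $\operatorname{conv}\{zz^T:z\in K\}$ has trace at most $B^2$. By AM–GM, $M_*=\frac{B^2}{d-1}I$ on $u^\perp$. Theorem 3.2 then gives $n\operatorname{tr}(\Pi\Sigma_n\Pi)\to4\operatorname{tr}M_*^{-1}=4(d-1)^2/B^2$. $\square$
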